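# Posterior Sampling using an Unknown Approximation, with Application to Planar Conductivity Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm that samples a posterior distribution on a finite product space using only draws from the prior and evaluations of unnormalized densities. For Gaussian noise its cost is polynomial whenever, at the actual noise level and all higher ones, the posterior is typically close enough to a low-rank matrix across each cut of the ordered unknowns. These approximations need only exist. Error is measured in total variation and averaged over data generated by the model; no such guarantee can hold for all data. We then prove that little information crosses a cut in planar conductivity imaging. Consider an $N\times N$ resistor network of bounded contrast, with any set of boundary electrodes, inverse-polynomial noise, and a prior generated locally from polylogarithmically many independent bits per location and scale. Its posterior can be sampled, in the sense above, with $\exp\{(\log N)^{O(1)}\}$ forward solves, although the data may carry information of order $N$. For adjacent-pair measurements, with fixed noise and a bounded number of bits per location and scale, the count is polynomial in $N$.

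Keywords: inverse problems, impedance tomography, sequential Monte Carlo, low-rank approximation, computational complexity.

## 1 Introduction

We consider the cost of drawing one sample from a posterior distribution, given a program that simulates the measurements and no good starting point. The motivating example is conductivity imaging. There the forward map is nonlinear and severely ill-posed, the unknown is an image with many pixels, and the pixel values are often discrete.

Christen and Fox (2005) showed how a cheap approximation, which may depend on the state, can screen Metropolis–Hastings proposals without altering the limiting distribution. Their test problem was a square network of two-valued resistors measured at the boundary. They also suggested promoting proposals through a hierarchy of approximations, an idea developed by Lykkegaard et al. (2023). These methods make steps cheaper. They do not bound the number of steps, and so leave open whether such a posterior can be sampled at less than exponential cost.

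Existing guarantees do not settle this. The polynomial bounds of Nickl and Wang (2024) and Wang (2026) rest on local log-concavity and on stability estimates, whereas conductivity imaging is only logarithmically stable (Mandache 2001). Local chains started from the prior can be exponentially slow even for unimodal posteriors (Bandeira et al. 2023). The cost of importance sampling is governed by the exponential of the information in the data (Chatterjee and Diaconis 2018), which for an $N\times N$ network can be of order $N$. Dolgov et al. (2020) and Cui and Dolgov (2022) sample using low-rank tensor approximations, and bound the error in terms of the accuracy of the approximation that is found. They do not prove that a good one will be found.

We show that the relevant quantity is the information shared by two parts of the unknown *after* the data are seen. If it is small across each cut of the ordered unknowns, at every stage as the data are revealed, then sampling is cheap on average over the data. We then bound this information by a power of $\log N$ for square networks with bounded contrast, inverse-polynomial noise and locally generated priors. We know of no earlier subexponential bound for that sampling problem.

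Section 2 presents the algorithm and Section 3 its accuracy and cost. Section 4 treats Gaussian noise and low rank, and Section 5 treats the resistor network. Limitations are discussed in Section 6. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 The algorithm

States are words $x=(x_1,\dots,x_n)$ in an alphabet of $q$ letters. The $k$th *cut* divides $x$ into a prefix $x_{\le k}$ and a suffix $x_{>k}$. The unknown $X$ is drawn from the prior $f_0$, and data $d_1,\dots,d_T$ are generated from $X$. Let $f_t$ be the posterior given $d_1,\dots,d_t$. We assume that each $f_t$ is positive, that we can draw from $f_0$, and that we can evaluate a multiple $l_t$ of $f_t$. One symbol is used for a distribution and for its marginals and conditionals. Arithmetic and standard random variates are taken to be exact.

The first algorithm promotes partial states through a hierarchy of approximations. It takes a number $R>0$, positive functions $f_0^*=1,f_1^*,\dots,f_{k-1}^*$ on words of lengths $0,\dots,k-1$, and a positive function $\phi$ on words of length $k$. Optionally, one word $y$ of length $k$ is *retained*.

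**Algorithm 1**

1. *Generation $0$ consists of a Poisson$(R)$ number of copies of the empty word.*
2. *For $i=1,\dots,k-1$, independently for each member $u$ of generation $i-1$ and each letter $a$, promote a Poisson$(f_i^*(ua)/f_{i-1}^*(u))$ number of copies of $ua$ to generation $i$.*
3. *If $y$ is retained, each generation $i=0,\dots,k-1$ receives, as it is formed, one extra copy of $y_{\le i}$. This copy reproduces like any other.*
4. *For each member $u$ of generation $k-1$ and each letter $a$, give $ua$ the weight $\phi(ua)/(Rf_{k-1}^*(u))$. Return the total weight $\hat Z$ and a word $Y$ chosen in proportion to weight. If the generation is empty, $Y$ is arbitrary.*

The *size* of a run is the number of members of all its generations. The second algorithm constructs the approximations. It has parameters $M$, $R$ and $R'$.

**Algorithm 2**

1. *Let $\mathcal S_0$ be the sampler of the prior. Perform steps 2 and 3 for $t=0,\dots,T-1$.*
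2. *Put $f_0^*=1$. For $k=1,\dots,n-1$, draw fresh independent words $Y^1,\dots,Y^M$ from $\mathcal S_t$. For each $j$, run Algorithm 1 with $f_0^*,\dots,f_{k-1}^*$ and $\phi=l_t(\cdot,Y^j_{>k})$, retaining $Y^j_{\le k}$, to obtain $\hat Z_j$. If the size exceeds $R'$, abandon the run and set $\hat Z_j=\infty$. Define*
$$f_k^*(u)=q^{-k}+\frac1M\sum_{j=1}^M\frac{l_t(u,Y^j_{>k})}{\hat Z_j}.\tag{1}$$
3. *Let $\mathcal S_{t+1}$ be Algorithm 1 with these $f_0^*,\dots,f_{n-1}^*$, with $\phi=l_{t+1}$ and with nothing retained.*
4. *Return one draw from $\mathcal S_T$.*

Each term of the sum in (1) is a state-dependent approximation, made by freezing the suffix at a sampled state. Note that $\mathcal S_{t+1}$ uses the stored suffixes and never calls $\mathcal S_t$.

The ingredients have precedents. Retaining a word is the device of conditional sequential Monte Carlo (Andrieu, Doucet and Holenstein 2010), and (1) estimates a marginal by an average of conditionals, as in Gelfand and Smith (1990). Sinclair and Jerrum (1989) and Golowich et al. (2026) prove that sampling is efficient when good approximate marginals are *given*. Guarniero, Johansen and Lee (2017) learn such functions by iteration. There is also a parallel with the use of area laws to compute quantum ground states (Landau, Vazirani and Vidick 2015). The difficulty here is that every approximation is learned from the inexact output of the previous one, and the errors must not multiply.

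## 3 Accuracy and cost

In Algorithm 1 put $\pi=\phi/\sum\phi$, $\omega=\hat Z/\sum\phi$ and
$$e(y)=\frac1R\sum_{i<k}\frac{\pi(y_{\le i})}{f_i^*(y_{\le i})}.$$
Write $E_y$ for expectation when $y$ is retained, and $E$ when nothing is. The following lemma combines size-biasing (Lyons, Pemantle and Peres 1995) with Jensen's inequality, as in Andrieu, Lee and Vihola (2018).

**Lemma 1**

*(a) $E[\omega 1\{Y=y\}]=\pi(y)$, $E_y\omega=1+e(y)$, and $\sum_y\pi(y)E_y[1/\omega]\le1$.*

*(b) $P(Y=y)\ge\pi(y)/(1+e(y))$.*

*(c) If $e\le\rho$ on a nonempty set $\Omega$, then $P(\omega<\pi(\Omega)/2)\le4\rho/\pi(\Omega)$.*

Proof: Let $g\ge0$ be a function of the last generation, and let $\nu(u)$ count the copies of $u$. Then
$$E[\omega1\{Y=y\}g]=\frac{\pi(y)}{Rf^*_{k-1}(y_{\le k-1})}E[\nu(y_{\le k-1})g]=\pi(y)E_yg.\tag{2}$$
For the second equality, use $E[\nu h(\nu)]=\lambda Eh(\nu+1)$, valid for a Poisson$(\lambda)$ variable, at generations $k-1,\dots,0$ in turn. Each use inserts one extra copy of a prefix of $y$, and the ratios of the $f_i^*$ telescope.

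Taking $g=1$ gives the first claim. The extra copy of $y_{\le i}$ has on average $f^*_{k-1}(u)/f_i^*(y_{\le i})$ descendants equal to each extension $u$ of length $k-1$, which gives the second. Taking $g=1\{\omega>0\}/\omega$ gives $P(Y=y)\ge\pi(y)E_y[1/\omega]$. Summing gives the third claim, and Jensen's inequality gives (b).

Let $\omega_\Omega$ be the part of $\omega$ due to words in $\Omega$. Its mean is $\pi(\Omega)$, and (2) gives $E\omega_\Omega^2=\sum_{y\in\Omega}\pi(y)E_y\omega_\Omega\le\pi(\Omega)(\pi(\Omega)+\rho)$. Chebyshev's inequality gives (c). •

The *mean error* of a sampler is the total variation distance between its output law given the data and the posterior $f_T$, averaged over the data.

**Theorem 1** *Let $K\ge1$ and $0<\epsilon<1$. Suppose that, with probability at least $1-\delta$ over $X$ and the data,*
$$f_{t+1}(X)\le Kf_t(X)\quad\text{and}\quad f_t(X)\le Kf_t(X_{\le k})f_t(X_{>k})\tag{3}$$
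*for all $0\le t<T$ and $1\le k<n$. Then Algorithm 2, with the parameters below and stopped with arbitrary output after $CqK^4(nT/\epsilon)^{20}$ evaluations, has mean error at most $\delta+\epsilon$.*

Proof: Set
$$\eta=\frac{\epsilon}{9nT},\quad M=\Big\lceil\frac{16K}{\eta^3}\Big\rceil,\quad\alpha=\frac{\eta^2}{64},\quad\rho=\frac{\eta^2}{4M},\quad R=\frac{nK}{\alpha\rho\eta},\quad R'=\frac{16nR}{\eta^3}.$$
Ignore the stopping rule for now. We follow a decreasing set $\Omega$ of words, which initially contains all words and is never computed. Let $\Omega_t$ be its value when $\mathcal S_t$ is defined. We arrange that $e\le\rho$ on $\Omega_t$ for the sampler $\mathcal S_t$, reading $\omega=1$ and $e=0$ for $\mathcal S_0$. By Lemma 1(b), $\mathcal S_t$ then gives each $x\in\Omega_t$ probability at least $f_t(x)/(1+\rho)$.

Given $d_1,\dots,d_t$ and the algorithm's random numbers, $X$ has law $f_t$. So if we delete a set that depends only on these, the probability of deleting $X$ is the expected $f_t$-mass of the set. Call this the *loss*. Losses at different stages simply add.

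Fix $t$ and write $f=f_t$. If $f(\Omega_t)<\eta$, delete everything, with loss at most $\eta$. Delete the words that violate the second inequality of (3) for some $k$. We now ensure, for each $k$ in turn, that
$$f_k^*(x_{\le k})\ge\alpha f(x_{\le k})\ \text{ on }\Omega,\qquad \sum_u f_k^*(u)\le3/\eta^2\ \text{ unless }\Omega=\emptyset.\tag{4}$$
This holds for $k=0$. Assume it below $k$, assume $\Omega\ne\emptyset$, and condition on the computation so far.

*Normalizing constants.* For $i<k$, the second inequality of (3) gives
$$\sum_{y\in\Omega}f(y)\frac{f(y_{\le i}\mid y_{>k})}{f(y_{\le i})}\le K\sum_yf(y_{\le k})f(y_{>k})\frac{f(y_{\le i}\mid y_{>k})}{f(y_{\le i})}=K.$$
Consider the run in step 2 when $Y^j=y$. By the display and (4), its value of $e(y_{\le k})$ has $f$-weighted sum over $y\in\Omega$ at most $nK/(\alpha R)\le\eta$.

Next consider its expected size if it is never abandoned. The ordinary generation $0$ and its descendants contribute at most $3nR/\eta^2$. By (4), the extra copy of $y_{\le i}$ contributes to generation $i'\ge i$ an amount with $f$-weighted sum at most $\sum f_{i'}^*/\alpha$. So the expected size has $f$-weighted sum at most $3nR/\eta^2+3n^2/(\alpha\eta^2)\le4nR/\eta^2$.

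Delete those $y$ for which $e>1$ or the expected size exceeds $R'/4$. The loss is at most $2\eta$. Call the remainder $\Omega'$, and put $\omega_j=\hat Z_j/\sum_ul_t(u,Y^j_{>k})$. Given any $Y^j\in\Omega'$, Markov's inequality shows that with probability at least $1/2$ the run is completed and $\omega_j\le8$.

*Lower bound.* Write words as $(u,v)$ at cut $k$. Delete those with $f(\Omega'\mid v)<\eta$, leaving $\Omega''$, and then those with $f(\Omega''\mid u)<\eta$. Each loss is at most $\eta$. For a surviving prefix $u$ let
$$\xi_j=1\{Y^j\in\Omega',\ \omega_j\le8\}\min\{f(u\mid Y^j_{>k}),Kf(u)\}.$$
These are independent, identically distributed and at most $Kf(u)$. Moreover
$$E\xi_j\ge\frac14\sum_vf(v)f(\Omega'\mid v)\min\{f(u\mid v),Kf(u)\}\ge\frac\eta4\sum_{v:(u,v)\in\Omega''}f(u,v)\ge\frac{\eta^2}4f(u).$$
By Chebyshev's inequality, their average is below $\eta^2f(u)/8$ with probability at most $16K/(M\eta^2)\le\eta$. By (1), $f_k^*(u)$ is at least one eighth of that average. Deleting the words that violate the first part of (4) therefore has loss at most $\eta$.

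*Total mass.* We have $\sum f_k^*=1+M^{-1}\sum_j1/\omega_j$. Let $\omega_j'$ be the value of $\omega$ in the run of $\mathcal S_t$ that produced $Y^j$. The first and third claims of Lemma 1(a) give $E[\omega_j'/\omega_j]\le1$. Since $f(\Omega_t)\ge\eta$, Lemma 1(c) shows that all $\omega_j'\ge\eta/2$, except with probability $4M\rho/\eta=\eta$. So $\sum f_k^*\le1+2/\eta^2$ except with probability $2\eta$. In the exceptional case delete everything. This establishes (4), with loss at most $7\eta$ for each $k$.

*New data.* Delete the words with $f_{t+1}>Kf_t$. On the remainder, the function $e$ of $\mathcal S_{t+1}$ satisfies
$$\sum_{x\in\Omega}f_{t+1}(x)e(x)\le\frac K{\alpha R}\sum_{i<n}\sum_xf_t(x)\frac{f_{t+1}(x_{\le i})}{f_t(x_{\le i})}=\frac{nK}{\alpha R}=\rho\eta.$$
Delete the words with $e>\rho$, with loss at most $\eta$, to obtain $\Omega_{t+1}$. Violations of (3) delete $X$ with total probability at most $\delta$. Hence $P(X\notin\Omega_T)\le\delta+7nT\eta$.

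*Cost.* Processing one member of a generation takes at most $qM$ evaluations. There are at most $nTM$ runs with a retained word, each processing at most $R'$ members. There are at most $nTM$ other runs, and any begun while $\Omega\ne\emptyset$ has expected size at most $3nR/\eta^2\le\eta R'$. Let $\mathcal B$ be the event that $\Omega_T\neq\emptyset$ and more than $2qnTM^2R'$ evaluations are used. Then $P(\mathcal B)\le\eta$, and $2qnTM^2R'\le CqK^4(nT/\epsilon)^{20}$.

Let $Y$ be the output without stopping, and let $d$ denote all the data. The stopped algorithm returns $x$ with conditional probability at least
$$(1-\rho)f_T(x)P(x\in\Omega_T\mid d)-P(Y=x,\mathcal B\mid d).$$
So its mean error is at most $\rho+P(X\notin\Omega_T)+P(\mathcal B)\le\delta+\epsilon$. •

The final approximations also define an exact MCMC: run Algorithm 1 with $\phi=l_T$, retaining the current state. If $w(y)$ is the probability of selecting $y$ in step 4, then (2) gives $\pi(y)E_yw(y')=E[\omega w(y)w(y')]$, which is symmetric. This chain is thus reversible for $f_T$ whether or not (3) holds.

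## 4 Inverse Problems, Gaussian Noise, and Low Rank

Let $d=A(X)+sW$, where $W$ is standard normal in $\mathbb R^m$. Suppose the forward map satisfies $\|A(x)\|\le a$ for a known $a\ge s$, and that the prior $p$ can be evaluated. We reveal the data by gradually removing noise, as in stochastic localization (see El Alaoui and Montanari 2022).

Put $\lambda_1=a^{-2}$ and $\lambda_{t+1}=\min\{(1+\frac1{4m})\lambda_t,s^{-2}\}$. This reaches $\lambda_T=s^{-2}$ with $T\le Cm\log(2a/s)$. Starting from $d_T=d$, simulate $d_t$ by adding independent $N(0,(\lambda_t^{-1}-\lambda_{t+1}^{-1})I)$ noise to $d_{t+1}$. Then
$$f_t(x)\propto p(x)\exp\{-\lambda_t\|d_t-A(x)\|^2/2\},$$
and $f_T$ is the required posterior. The next lemma connects (3) with rank.

**Lemma 2** *Let $f$ be a distribution on pairs $(u,v)$, and let $F$ be a real matrix of rank at most $r$ with $\sum|F(u,v)|\le c$. For $\zeta>0$, the pairs with*
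$$rc^2\zeta^{-3}f(u)f(v)<f(u,v)\le|F(u,v)|$$
*have $f$-mass at most $3\zeta$.*

Proof: Let $F_1(u)$ and $F_2(v)$ be the row and column sums of $|F|$, omitting zero rows and columns. By Cauchy–Schwarz the matrix $F/\sqrt{F_1F_2}$ has operator norm at most $1$. Its rank is at most $r$, so $\sum F^2/(F_1F_2)\le r$. Under $f$, the three variables $1\{f\le|F|\}f/(F_1F_2)$, $F_1(u)/f(u)$ and $F_2(v)/f(v)$ therefore have means at most $r$, $c$ and $c$. Apply Markov's inequality to each and multiply. •

**Theorem 2** *Let $\zeta=\epsilon/(12nT)$ and $K\ge3/\zeta^2$. Suppose that for every noise level $\tau\in[s,\infty]$ and every cut $k$, the posterior $f$ from data at level $\tau$ satisfies*
$$P\{f(X)>Kf(X_{\le k})f(X_{>k})\}\le6\zeta.\tag{5}$$
*Then Algorithm 2 attains mean error $\epsilon$ with $CqK^4(nT/\epsilon)^{20}$ evaluations of $A$ and $p$.*

*Condition (5) holds with $K=16r/\zeta^3$ if, with probability at least $1-\zeta$, the matrix $f(x_{\le k},x_{>k})$ is within $\zeta$, in the sum of absolute entries, of a real matrix of rank at most $r$.*

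Proof: Put $\lambda_0=0$, $d_0=0$ and $\Delta=\lambda_{t+1}-\lambda_t$. The vectors $\lambda_t(d_t-A(X))$ are a Brownian motion observed at times $\lambda_t$. So, given $X$ and $d_1,\dots,d_t$, the vector $y=(\lambda_{t+1}d_{t+1}-\lambda_td_t)/\Delta$ is $N(A(X),\Delta^{-1}I)$.

Let $\varphi_z$ be the $N(z,\Delta^{-1}I)$ density, and let $h$ be the density of $y$ given $d_1,\dots,d_t$. Then
$$\frac{f_{t+1}(X)}{f_t(X)}=\frac{\varphi_{A(X)}(y)}{\varphi_{d_t}(y)}\cdot\frac{\varphi_{d_t}(y)}{h(y)}.$$
The second factor has mean $1$. The first has mean $E\exp\{\Delta\|A(X)-d_t\|^2\}$. This is at most $\exp(1)$ for $t=0$, and at most $E\exp\{\chi_m^2/4m\}\le\sqrt2$ otherwise. Hence the product exceeds $3/\zeta^2$ with probability at most $2\zeta$. Theorem 1 now applies with $\delta\le6nT\zeta=\epsilon/2$, and with $\epsilon/2$ in place of $\epsilon$.

For the last claim, let $F_0$ be the low-rank matrix. Where $f>2|F_0|$ we have $f\le2|f-F_0|$, so this set has mass at most $2\zeta$. Apply Lemma 2 with $F=2F_0$ and $c=4$. •

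Two examples, with the uniform prior on $\{0,1\}^n$, explain the form of the theorem.

First let $A(x)=1\{x=z\}$ for a hidden word $z$. Every posterior has rank at most two. If $d=1$ and $s^2\le1/(2n)$, at least half the posterior mass is at $z$, and finding $z$ takes order $2^n$ evaluations. So no such guarantee can hold for all data.

Second, let $A$ be a random bijection onto $\{1,\dots,2^n\}$, with $s=1/n$. The final posterior is almost a point mass, yet locating it takes order $2^n$ evaluations. So low rank at the final noise level does not suffice. All ranks here are at most $r=2^{n/2}$, so the exponent in $r^4$ cannot be reduced below $2$.

## 5 The Electrical Network Problem

### 5.1 Forward Map and Prior

The network has nodes $\{0,\dots,N\}^2$, with $N\ge2$, and a conductance $\sigma_e\in[1,\kappa]$ on each nearest-neighbor edge. A corner $o$ is the reference node. Let $G$ be the inverse of the reduced admittance matrix, extended by a zero row and column at $o$. Thus $G_{vw}$ is the voltage at $v$ when unit current enters at $w$ and leaves at $o$. The matrix is symmetric, with entries in $[0,2N]$.

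We consider two forward maps. In each, independent $N(0,s^2)$ noise is added to every entry.

* *Referenced measurements*, the model of Christen and Fox (2005). Here $A=G_{EE}$ for any set $E$ of boundary nodes.
* *Adjacent pairs.* Here $A$ is the restriction of $\nabla G\nabla^{\mathrm T}$ to the $4N$ boundary edges, where $\nabla$ takes differences along edges.

In both cases $m\le16N^2$ and $\|A\|_{\mathrm F}\le8N^2$.

Consider the dyadic squares $Q$ that meet $[0,N]^2$ and have side $|Q|\in[1,2N)$. Let $3Q$ be the concentric square of triple side. A prior is *$b$-local* if it is presented as $\sigma=\sigma(x)$, where:

* $x$ consists of independent bits with known probabilities in $(0,1)$;
* each bit is attached to a square, with at most $b$ bits per square;
* $\sigma_e$ depends only on bits attached to squares with $e\subset3Q$.

Thus $n\le CbN^2$. Independent two-valued resistors are $4$-local. The class also contains expansions in compactly supported wavelets with independent quantized coefficients, followed by any pointwise map into $[1,\kappa]$, such as thresholding.

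Let $L=\lceil C_0\log(bN/(s\epsilon))\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 3** *Let $0<s,\epsilon<1$, and let the conductances lie in $[1,\kappa]$ with a $b$-local prior. With the bits ordered as in Section 5.2, Algorithm 2 samples the posterior with mean error $\epsilon$, using at most*

*(a) $\exp\{C(\kappa^6L^{27}+bL)\}$ evaluations of the forward map, for referenced measurements;*

*(b) $N^{C(b+\kappa/s^2)}\epsilon^{-C}$ evaluations, for adjacent pairs.*

This does not follow from the data being uninformative. Take independent fair conductances in $\{1,\kappa\}$ and use all boundary nodes. The data give the effective resistance across each boundary edge with noise at most $2s$. Switching that edge moves this resistance, always in the same direction, by at least $(\kappa-1)/(9\kappa^2)$. Since the edges are independent, the mutual information between $X$ and $d$ is at least of order $N$ for fixed $s$ and $\kappa>1$.

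To prove the theorem we verify (5). It is trivial for $\tau=\infty$, so fix $\tau\in[s,\infty)$ and a cut $k$. We construct an approximate likelihood under which the two sides of the cut are independent. The algorithm never uses this approximation.

### 5.2 Dividing the Network

Distances in the plane are in the maximum norm. List the boundary nodes counterclockwise from $o$. Let $w(Q)$ be a boundary node nearest to $Q$, and order the bits by the position of $w(Q)$ in the list.

Let $z$ be the node belonging to bit $k$. Let $I_1$ be the arc from $o$ to $z$ inclusive, and let $I_2$ be the rest of the boundary. Prefix bits have $w(Q)\in I_1$, and suffix bits have $w(Q)\in I_2\cup\{z\}$.

Let $\rho(v)$ be the distance along the boundary from $v$ to $\{o,z\}$. Distance along the boundary is at most twice distance in the plane. Hence
$$|v-w|\ge\rho(v)/2\quad\text{if }w\in\{o,z\}\text{ or }w\text{ is on the other arc.}\tag{6}$$

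Let $B(v,\ell)$ be the box of nodes within distance $\ell$ of $v$, and put $\ell_v=\lfloor\rho(v)/16\rfloor$. Let $\sigma^i$ equal $\sigma$ on the edges inside the boxes $B(v,2\ell_v)$ with $v\in I_i$, and equal $1$ elsewhere. Write $G^i$ and $A^i$ for the corresponding matrices.

Call a bit *exceptional* if it is a suffix bit affecting $\sigma^1$ or a prefix bit affecting $\sigma^2$. Its square $Q$ is then within $|Q|+\rho(v)/8$ of some $v$ to which (6) applies with $w=w(Q)$. The square is at least as close to $w(Q)$ as to $v$, so
$$\rho(v)/2\le|v-w(Q)|\le3|Q|+\rho(v)/4.$$
Thus $\rho(v)\le12|Q|$, and $Q$ lies within $15|Q|$ of $\{o,z\}$. There are boundedly many such squares of each size. So at most $Cb\log N$ bits are exceptional.

### 5.3 The Influence of the Other Side

A function $\psi$ on the nodes is *harmonic* at $v$ if $\sum_{w\sim v}\sigma_{vw}(\psi_v-\psi_w)=0$. We use Euclidean norms over the nodes or edges of a box. The next lemma is a network version of the argument of Bebendorf and Hackbusch (2003).

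**Lemma 3** *Let $j\ge1$. The space of functions on $B(v,2\ell)$ that are harmonic on $B(v,2\ell-1)$ has a subspace of codimension at most $C\kappa j^3$ on which*
$$\|\psi\|_{B(v,\ell)}\le2^{-j}\|\psi\|_{B(v,2\ell)},\qquad\|\nabla\psi\|_{B(v,\ell)}\le2^{-j}\|\nabla\psi\|_{B(v,2\ell)}.$$
*The subspace depends only on the conductances inside $B(v,2\ell)$.*

Proof: If $\ell<j$, take the zero subspace. Otherwise put $h=\lfloor\ell/j\rfloor$ and $B_i=B(v,\ell+ih)$ for $0\le i\le j$. Let $\chi$ equal $1$ on $B_{i-1}$ and fall linearly to $0$ at distance $\ell+ih$. On an edge $\{u,w\}$,
$$(\chi_u\psi_u-\chi_w\psi_w)^2=(\psi_u-\psi_w)(\chi_u^2\psi_u-\chi_w^2\psi_w)+\psi_u\psi_w(\chi_u-\chi_w)^2.$$
Multiply by the conductance and sum over edges. The first term on the right sums to zero by harmonicity, so
$$\|\nabla\psi\|^2_{B_{i-1}}\le2\kappa h^{-2}\|\psi\|^2_{B_i}.$$

Divide each $B_i$ into at most $C\kappa j^2$ rectangles with at most $\max\{1,\lfloor h/\sqrt{2\kappa}\rfloor\}$ nodes per side. Require $\psi$ to have mean zero on each. A rectangle with at most $h'$ nodes per side has Poincaré constant at most $h'^2/4$, and a single node has constant zero. Hence
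$$\|\psi\|^2_{B_i}\le\frac{h^2}{8\kappa}\|\nabla\psi\|^2_{B_i}.$$
Combining the two inequalities in either order, each norm is halved from $B_i$ to $B_{i-1}$. •

The arc $I_i$ is covered by $C\log N$ of the boxes $B(v,\ell_v)$ with $v\in I_i$, boundedly many for each dyadic range of $\rho$. They can be chosen to contain all but boundedly many of the boundary edges meeting $I_i$.

By (6), two kinds of function are harmonic on every $B(v,2\ell_v-1)$ with $v\in I_i$: the columns of $G-G^i$, and the columns of $G$ indexed by the other arc.

Until Section 5.6 we treat referenced measurements. Divide $A$ into blocks according to $E_i=E\cap I_i$, and assign each electrode to one covering box. Apply Lemma 3 with $j=L$ in each box. Take the orthogonal complement of the subspace within the harmonic functions, and restrict it to the assigned electrodes. The direct sum of these restrictions is a space $H_i\subset\mathbb R^{E_i}$. It is determined by $\sigma^i$, and its dimension is at most $r=\lceil C\kappa L^4\rceil$.

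The columns above have norm at most $4N^2$, so their restrictions to $E_i$ lie within $CLN^22^{-L}$ of $H_i$. Let $P_i$ be the orthogonal projection on $H_i$. By the choice of $C_0$,
$$\|(I-P_i)(A_{ii}-A^i_{ii})\|_{\mathrm F},\quad\|(I-P_1)A_{12}\|_{\mathrm F},\quad\|A_{12}(I-P_2)\|_{\mathrm F}\ \le\ \frac{s}{4N}.\tag{7}$$

### 5.4 Measurements across the Cut

Low rank of $A_{12}$ is not enough. Its left and right singular vectors depend on different sides of the cut, and each can have order $N$ entries. Planarity shows that these vectors oscillate little.

Deshpande et al. (2006) prove that a matrix has $r$ columns whose span approximates it, in Frobenius norm, within $\sqrt{r+1}$ times its distance from rank $r$. Apply this to the columns and to the rows of $A_{12}$, taking all of them if there are at most $r$. By (7) we obtain spaces $U=U(x)$ and $V=V(x)$, spanned by at most $r$ columns and at most $r$ rows, such that
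$$\Gamma(x)=P_UA_{12}P_V\quad\text{satisfies}\quad\|A_{12}-\Gamma\|_{\mathrm F}\le s.$$

An *averaging* $\Pi$ divides the ordered electrodes into intervals and replaces a vector by its mean on each.

**Lemma 4** *For $0<\gamma\le1/2$ there is an averaging $\Pi$, with at most $Cr^3L/\gamma$ intervals, such that $\|u-\Pi u\|\le\gamma\|u\|$ for all $u\in U$. The same holds for $V$.*

Proof: A unit vector $u\in U$ is the restriction of a function $\psi$ that is harmonic except at $o$ and at most $r$ other nodes. Fix a level $c$. By the maximum principle, each connected component of $\{\psi>c\}$ and of $\{\psi\le c\}$ contains one of these nodes.

Label the boundary nodes by their components. There are at most $r+1$ labels, and planarity forbids two labels from alternating as $1\cdots2\cdots1\cdots2$. Such a sequence has at most $2r+1$ runs (Davenport and Schinzel 1965). So $u$ crosses each level at most $2r$ times.

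Put $\gamma'=\gamma/\sqrt{2r}$. If $\gamma'<1/N$, use single electrodes as intervals. Otherwise cut wherever $u$ crosses one of the levels $\pm\gamma'(1+\gamma')^i/\sqrt{4N}$, $i\ge0$, that lie in $[-1,1]$. This makes at most $CrL/\gamma'$ cuts. On each interval the entries differ from a constant by at most $\gamma'\max\{|u_v|,1/\sqrt{4N}\}$, so $\|u-\Pi u\|^2\le2\gamma'^2=\gamma^2/r$. Take the common refinement over an orthonormal basis of $U$. The same argument applies to $V$, since $G$ is symmetric. •

**Lemma 5** *Let $y=A_{12}(x)+\tau'W$ with $\tau'\ge s$. There are orthogonal projections $\hat P_1,\hat P_2$ of rank at most $r$, chosen from $y$ without knowledge of $x$, such that for every $x$, with probability at least $1-\exp(-L)$,*
$$\|(I-\hat P_1)A_{12}(x)(I-\hat P_2)\|_{\mathrm F}\le Cr^3L\tau'.$$

Proof: Call a matrix $W$ *quiet* if $\|\Pi W\Pi'\|_{\rm op}\le C\sqrt{jL}$ for all $j\ge1$ and all averagings with at most $j$ intervals. There are at most $(4N)^{2j}$ such pairs. A standard normal $j\times j$ matrix has norm above $2\sqrt j+t$ with probability at most $\exp(-t^2/2)$ (Davidson and Szarek 2001). So the noise is quiet with probability at least $1-\exp(-L)$. Assume that it is.

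Let $x'$ be the first state, in a fixed order, for which $(y-A_{12}(x'))/\tau'$ is quiet. Let $\hat P_1$ and $\hat P_2$ project on $U(x')$ and $V(x')$. (When no such state exists, take them to be zero.)

For a given $\gamma$, take averagings $\Pi,\Pi'$ from Lemma 4, refined so that they serve both $x$ and $x'$. Quietness gives
$$\|\Pi(\Gamma(x)-\Gamma(x'))\Pi'\|_{\rm op}\le\frac{\beta}{2\sqrt\gamma},\qquad\beta=Cr^{3/2}L\tau'.$$

Let $\mu uv^{\mathrm T}$ be a term of the singular value decomposition of $\Gamma(x)$ with $\mu\ge4\beta$, and choose $\gamma=\sqrt{\beta/\mu}$. On $V(x)$ the map $P_V\Pi'$ is within $1/2$ of the identity. So $P_V\Pi'w=v$ for some $w$ with $\|w\|\le2$, and then $\Gamma(x)\Pi'w=\mu u$.

Define $u'\in U(x')$ by $\Gamma(x')\Pi'w=\mu u'$. Then
$$\|\Pi(u-u')\|\le\frac\beta{\mu\sqrt\gamma}\le\gamma,\qquad\|u'\|\le2\|\Pi u'\|\le3,$$
and therefore $\|u-u'\|\le5\gamma$. Thus $\|(I-\hat P_1)u\|\le5\gamma$, and likewise $\|(I-\hat P_2)v\|\le5\gamma$.

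This term contributes at most $25\gamma^2\mu=25\beta$ to the norm in question. A term with $\mu<4\beta$ contributes less. The total is at most $25r\beta+s$. •

### 5.5 An Approximate Likelihood

We replace the influence of the other side by a Gaussian error, in the manner of Kaipio and Somersalo (2007), with a covariance that depends on the state. To keep the projections independent of the noise they act on, we split the data into $L$ observations with independent noise,
$$y_j=A(X)+\tau_jW_j,\qquad\tau_j=2^{(L-j+1)/2}\tau\ \ (2\le j\le L),\qquad\tau_1=\tau_2.$$
The precisions sum to $\tau^{-2}$. Hence $X$ and its posterior given $y=(y_1,\dots,y_L)$ have the same joint law as at noise level $\tau$. Note that $\tau_1\ge8N^2$.

For $j\ge2$ obtain $\hat P_1,\hat P_2$ by applying Lemma 5 to the $(1,2)$ block of $y_{j-1}$. For $j=1$ let them be zero. Let $P_i'$ project on $(I-\hat P_i)H_i$. Define an orthogonal projection $\mathcal P_j$ on matrices by
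$$(\mathcal P_jD)_{ii}=P_iD_{ii}P_i,\qquad(\mathcal P_jD)_{12}=\hat P_1D_{12}\hat P_2+P_1'D_{12}\hat P_2+\hat P_1D_{12}P_2',$$
with the transposed rule in block $(2,1)$. Its rank is at most $8r^2$.

Put $\Lambda=16N^2/s$. Let $l^*(y\mid\sigma^1,\sigma^2)$ be the density under which $y_j$, given the earlier observations, is
$$N\big(A^1_{11}\oplus A^2_{22},\ \tau_j^2(I+\Lambda^2\mathcal P_j)\big).$$

This density factorizes. Decompose $y_j$ into its blocks, and split each off-diagonal block into four pieces using $\hat P_1$ and $\hat P_2$. The decomposition depends only on $y_{j-1}$, and the pieces are independent under $l^*$. The laws of block $(1,1)$, of $(I-\hat P_1)(y_j)_{12}\hat P_2$ and of its counterpart in block $(2,1)$ involve $\sigma^1$ but not $\sigma^2$. The other pieces do not involve $\sigma^1$. Therefore
$$l^*(y\mid\sigma^1,\sigma^2)=g_1(y,\sigma^1)\,g_2(y,\sigma^2).\tag{8}$$

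We compare $l^*$ with the exact likelihood $l$ at the true state. Let $D=A-A^1_{11}\oplus A^2_{22}$ and $D_j=(D-\mathcal P_jD)/\tau_j$. By (7) and symmetry, the diagonal blocks of $D-\mathcal P_jD$ have norm at most $2s$. Also
$$(I-\hat P_1-P_1')A_{12}=(I-\hat P_1-P_1')(I-P_1)A_{12},$$
and similarly on the right. So block $(1,2)$ of $D-\mathcal P_jD$ is within $2s$ of $(I-\hat P_1)A_{12}(I-\hat P_2)$.

Lemma 5 and $\tau_{j-1}\le\sqrt2\,\tau_j$ now give $\|D_j\|_{\mathrm F}\le Cr^3L$ with probability at least $1-\exp(-L)$. For $j=1$ the same bound follows from $\|A\|_{\mathrm F}\le\tau_1$.

For any matrix $\xi$,
$$\langle\xi,(I+\Lambda^2\mathcal P_j)^{-1}\xi\rangle=\min_{\xi'\in\operatorname{range}\mathcal P_j}\big\{\|\xi-\xi'\|_{\mathrm F}^2+\Lambda^{-2}\|\xi'\|_{\mathrm F}^2\big\}.$$
Take $\xi=W_j+D/\tau_j$ and $\xi'=\mathcal P_jD/\tau_j$, which has norm at most $\Lambda$. Observation $j$ then contributes to $\log(l/l^*)$ at most
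$$4r^2\log(1+\Lambda^2)+\tfrac12+\tfrac12\|D_j\|_{\mathrm F}^2+\langle W_j,D_j\rangle.$$
Since $W_j$ is independent of $D_j$, the last term exceeds $\frac12\|D_j\|_{\mathrm F}^2+L$ with probability at most $\exp(-L)$. Summing over $j$,
$$\log(l/l^*)\le Cr^6L^3\le C\kappa^6L^{27},\tag{9}$$
except with probability $2L\exp(-L)\le\zeta$.

Finally, $\sigma^1$ is a function of the prefix and the exceptional suffix bits. Likewise $\sigma^2$ is a function of the suffix and the exceptional prefix bits. Replace these exceptional arguments by independent uniform guesses, and average (8) over the guesses. The result $\bar l(y\mid x)$ is a density in $y$, and for each $y$ it has rank one across the cut. Since one guess is correct, $\bar l\ge N^{-Cb}l^*$. So $l(y\mid X)\le K_0\bar l(y\mid X)$ except with probability $\zeta$, where
$$\log K_0=C(\kappa^6L^{27}+b\log N).$$

Let $h$ be the marginal density of $y$, and put $F(x)=K_0\,p(x)\bar l(y\mid x)/h(y)$. The bits are independent under $p$, so $F$ has rank one. We have $f(X)\le F(X)$ except with probability $\zeta$. Also $E\sum_xF(x)=K_0$, so $\sum F\le K_0/\zeta$ except with probability $\zeta$. Lemma 2 gives (5) with $K=K_0^2\zeta^{-5}$, and Theorem 2 gives Theorem 3(a). •

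### 5.6 Adjacent Pairs

Assign each boundary edge to the arc containing its first endpoint, counterclockwise. Again put $D=A-A^1_{11}\oplus A^2_{22}$. Since conductances are at least $1$, both $\nabla G\nabla^{\mathrm T}$ and $\nabla G^i\nabla^{\mathrm T}$ have operator norm at most $1$.

Fix a covering box of $I_1$, and consider the rows of $D_{11}$, or of $D_{12}$, belonging to edges in that box. They map a vector $c$ to entries of $\nabla\psi$, where $\psi=(G-G^1)\nabla^{\mathrm T}c$ or $\psi=G\nabla^{\mathrm T}c$ respectively. In each case $\psi$ is harmonic as Lemma 3 requires, and $\|\nabla\psi\|\le2\|c\|$.

So the singular values of these rows are at most $2$, and for every $j\ge1$ at most $C\kappa j^3$ of them exceed $2^{1-j}$. Their squares sum to at most $C\kappa$. The boundedly many uncovered rows each have norm at most $2$. Block $D_{22}$ is treated in the same way, and $D_{21}=D_{12}^{\mathrm T}$. Hence
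$$\|D\|_{\mathrm F}^2\le C\kappa\log N.$$

Without splitting the data, let $l^*$ be the $N(A^1_{11}\oplus A^2_{22},\tau^2I)$ density. It satisfies (8). Except with probability $\zeta$,
$$\log(l/l^*)=\frac{\|D\|_{\mathrm F}^2}{2\tau^2}+\frac{\langle W,D\rangle}\tau\le\frac{C\kappa\log N}{s^2}+\log\frac1\zeta.$$
Using this in place of (9), the last two paragraphs of Section 5.5 prove Theorem 3(b). •

### 5.7 Markov Random Field Priors

The prior of Christen and Fox (2005, equation 6) is a two-valued Markov random field with parameter $\theta\ge0$. Each resistor has at most six neighbors, and each neighbor changes its conditional law by at most $\tanh\theta$ in total variation. Fix $\theta$ with $6\tanh\theta<1$.

Color the resistors with seven colors so that neighbors differ, and run the Gibbs sampler one color at a time from a fixed state. Under the usual coupling with a stationary chain, each sweep multiplies the largest probability of disagreement by at most $6\tanh\theta$. So $O(\log(N/\epsilon))$ sweeps, with uniform variates rounded to $O(\log(N/\epsilon))$ bits, come within $\epsilon$ of the prior.

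Each variate affects only resistors within distance $O(\log(N/\epsilon))$. The resulting prior is therefore $b$-local with $b=O(\log^4(N/\epsilon))$. Mean error is the total variation distance between the joint laws of $(X,d)$ and (output, $d$), so this change of prior adds at most $2\epsilon$ to it. The quasi-polynomial bound of Theorem 3(a) thus holds for these fields as well.

## 6 Discussion

We have shown that a posterior can be sampled efficiently, on average over the data, when little information crosses each cut at each stage. For Gaussian noise it suffices that accurate low-rank approximations exist at every higher noise level as well as the actual one. In planar conductivity imaging, the smoothing that makes the inverse problem ill-posed also keeps this information small.

The exponents are far too large for the bounds to guide computation, and we report no experiments. The guarantee assumes that the data come from the model, and says nothing about the mixing of single-site chains. Section 5.7 does not reach the value $\theta=0.5$ used in the computations of Christen and Fox. Unbounded contrast and three-dimensional networks are also not covered. It remains open whether the bound in Theorem 3(a) can be made polynomial.
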